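# Decentralized Learning via Recursive Jumps: Sweeping Any Network in $m^{1+\varepsilon}$ Hops with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-walk learning, one token carries a model through a network and every forwarding decision is local. If nodes keep no state and the token is small, known rules need order $n^2$ hops to reach all nodes of some sparse $n$-node networks. This includes Metropolis–Hastings, with or without Lévy jumps. We show that the quadratic cost can be avoided. For every fixed $\varepsilon>0$, a token with $(\log n)^{O(1/\varepsilon)}$ bits can, with high probability, process every node of an unknown connected network with $m$ links *exactly once* in $O(m^{1+\varepsilon})$ hops. It reads only the identifier, degree and entry port of its current node, and writes nothing. Weighted SGD along this walk has neither entrapment nor an error gap. The same construction decides undirected $s$–$t$ connectivity in time $m^{1+\varepsilon}$ and polylogarithmic space. For sparse graphs, the best bound we know of in that space had remained essentially quadratic since 1979.

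**Index Terms:** Decentralized learning, token algorithms, graph exploration, time–space tradeoffs

## I. Introduction

Decentralized learning trains a model on data held by the nodes of a network $G=(V,E)$, without a server. With $n=|V|$, the objective is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{v\in V}f_v(x). \tag{1}$$

In random-walk learning, a token carries $x$ from neighbor to neighbor, and visited nodes update it. Progress is limited by how quickly the token reaches all of the data. There are three established ways to steer it.

1. **Memoryless local rules**, such as Metropolis–Hastings (MH), need no preparation. Their worst-case hitting time is at least quadratic in $n$.
2. **Rules computed from the whole graph**, such as lifted chains, can be much faster. They need the topology in advance and routing tables at the nodes.
3. **Rules that record their visits**, such as depth-first search, store information about every node, either in the network or on the token.

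Liu, Dwyer and El Rouayheb [1] observed that weighted MH can remain entrapped in a small region of a sparse network. Their algorithm, MHLJ, adds multi-hop jumps that use only local information and a small counter. These jumps bias the solution, and they do not remove the quadratic cost.

We address the question behind that work: *can a small token, using only local information, explore every sparse network almost as fast as if it had a map, and without bias?* We prove that it can. The jumps are built recursively, each from shorter ones, and are recomputed from a short random seed whenever they are used.

### A. Previous Work

**Random-walk learning.** Markov incremental methods go back to Johansson et al. [2]. Ayache and El Rouayheb [3] introduced into them the weighted sampling of Needell et al. [4]. Even [5] proved lower bounds in terms of the hitting time of the walk, and gave a method governed by that time which stores a gradient at each node. Lifted chains [6], [7] and self-repellent walks [8] belong to the second and third designs above.

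**Exploration with little memory.** The simple random walk covers a graph with $m$ edges in $O(mn)$ expected steps [9]. MH and related local rules need $\tilde O(n^2)$ [10], [11]. For undirected connectivity in space $s$, a sequence of tradeoffs [12], [13] led to Kosowski's time bound $\tilde O(m+n^2/s)$ [14]. To our knowledge this is the best classical bound; see also [15]. It is essentially quadratic when $s$ is polylogarithmic, even at bounded degree. Reingold's algorithm [16] uses logarithmic space and a larger polynomial time. The lower bounds of [17], [18] concern restricted pebble automata and do not cover our token.

**Techniques we borrow.** Recursing on implicit graphs of hashed landmarks comes from Nisan, Szemerédi and Wigderson [19]. Reversible edge-following appears in [16], [20]. Our ball search is a version of the tethered search of Duncan, Kobourov and Kumar [21]. Our shortcuts adapt the Thorup–Zwick hierarchy and its hopset analysis [22], [23] so that both endpoints can find a shortcut cheaply. Duplicate removal is related to cycle-leader methods [24]. The new step is a coarsening that preserves connectivity, shrinks a graph by a factor of about $k$, and makes each move only about $k$ times more expensive.

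### B. Contributions

- **Exploration below the quadratic barrier.** A token with polylogarithmic memory lists each node exactly once in $m^{1+\varepsilon}$ hops (Theorem 1). On sparse networks this is within $n^{\varepsilon}$ of the trivial lower bound $n-1$.
- **A time–space bound for connectivity.** Undirected connectivity is decidable in time $m^{1+\varepsilon}$ and polylogarithmic space, or in time $m\,n^{o(1)}$ and space $n^{o(1)}$ (Corollary 1).
- **Learning without entrapment or bias.** Weighted SGD converges to the true optimum at a rate governed by the average smoothness constant, with no spectral gap in the bound (Theorem 2).

### C. Organization

Section II gives the model, and Section III explains the quadratic barrier. Section IV states the results. Section V contains the construction and the proofs.

## II. Problem Setting

### A. Communication Network

The network is a fixed, connected, simple undirected graph with $n\ge2$ nodes and $m$ links. Nodes have distinct identifiers in $\{1,\dots,N\}$. Informal statements assume $N=n^{O(1)}$. The links at a node $v$ are numbered by ports $0,\dots,\deg(v)-1$ in an arbitrary order.

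### B. The Token

The token knows $N$ and nothing else about the graph. At a node it reads the identifier, the degree and the port through which it entered. It then updates its own memory and leaves through a port of its choice, which costs one *hop*. Nodes retain nothing between visits. Memory bounds refer to navigation and exclude the model vectors.

**Definition 1.** A *sweep* is a walk during which the token announces every node exactly once, while located at that node, and then halts.

The token may pass through a node many times without announcing it.

### C. Assumptions

The learning results use two assumptions.

*Assumption 1.* Each $f_v$ has an $L_v$-Lipschitz gradient.

*Assumption 2.* Each $f_v$ is $\mu$-strongly convex.

Let $x^*$ minimize (1). We write $\bar L=\frac1n\sum_vL_v$ and $\sigma_*^2=\frac1n\sum_v\|\nabla f_v(x^*)\|^2$. The smoothness constant of $f$ is $L\le\bar L$.

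## III. The Diffusion Problem

Part of entrapment persists even without heterogeneity. On a ring with equal $L_v$, every hop of MH is a symmetric step, and so is every hop inside a jump of MHLJ. The displacement is therefore a martingale. By Kolmogorov's inequality, the token gets $n/4$ away from its start within $t$ hops with probability at most $16t/n^2$, whatever the jump parameters.

Changing the transition matrix does not help in the worst case. An irreducible chain on a path is reversible, with some conductances $c_e$. A round trip between the two ends takes

$$2\Big(\sum_ec_e\Big)\Big(\sum_e 1/c_e\Big)\ge2(n-1)^2$$

hops in expectation.

On these two graphs, remembering a direction solves the problem. A general network may instead be a long chain of regions, each too large for the token to remember and each containing such chains itself. The token then needs a substitute for direction at every scale.

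## IV. Main Results

### A. Overcoming Diffusion

Fix an integer $h\ge100$, and let $\Gamma$ be the least power of two with

$$\Gamma\ge\max\{h^{4h},\ 100\log_2N\}.$$

A random seed defines a sequence of connected virtual graphs $W_0,W_1,\dots$, called *overlays*. None of them is stored. The first represents the network itself. Each later overlay is smaller than its predecessor by a factor of at least $\Gamma^{h-16}$, and each of its edges is a jump of at most $\Gamma^{h+21}$ moves in that predecessor. The ratio of these exponents tends to one as $h$ grows.

> **Algorithm 1: Sweep with Recursive Jumps (SRJ)**
>
> 1. Draw the seed once, and start in $W_0$.
> 2. While the current overlay has at least $\Gamma^{h+1}$ vertices, move up to the next one.
> 3. List the vertices of the last overlay by depth-first search.
> 4. Whenever a vertex of $W_{i+1}$ is listed, list the vertices of $W_i$ assigned to it by Lemma 5, return, and resume.
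> 5. Whenever the vertex of $W_0$ representing port $0$ of node $v$ is listed, announce $v$.

**Theorem 1 (Sweeping any network).** *SRJ uses $\Gamma^{h+O(1)}$ bits of memory, including its seed. For every network, with probability at least $1-1/N$ over the seed, it performs a sweep from every starting node within*

$$M=\Gamma^{54}\,m^{1+45/h}$$

*hops and $M\,\Gamma^{O(h)}$ bit operations.*

Take $h$ to be a sufficiently large multiple of $1/\varepsilon$. For fixed $\varepsilon$ and $N=n^{O(1)}$, this gives $O(m^{1+\varepsilon})$ hops and $(\log n)^{O(1/\varepsilon)}$ bits.

**Corollary 1 (Undirected connectivity).** *Let a graph be given by read-only adjacency arrays that are sorted or have cross pointers. With one-sided error at most $1/n$, one can decide whether two given vertices are connected*

1. *in time $m^{1+\varepsilon}(\log n)^{O(1/\varepsilon)}$ and space $(\log n)^{O(1/\varepsilon)}$, for every fixed $\varepsilon\in(0,1)$;*
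2. *in time $m\,s$ and space $s$, where $s=\exp(O(\log^{2/3}n\,\log\log n))$.*

### B. Revisiting Weighted SGD

Put $q_v=\lceil L_v/\bar L\rceil$. When node $v$ is announced, it performs $q_v$ updates

$$x\leftarrow x-\frac{\gamma}{q_v}\nabla f_v(x). \tag{2}$$

As in weighted sampling, a node with a large smoothness constant takes more and shorter steps. A sweep makes at most $2n$ updates. One preliminary sweep computes $n$ and $\bar L$.

**Theorem 2 (Learning with SRJ).** *Suppose Assumptions 1–2 and the event of Theorem 1 hold. Let $x^K$ be the model after $K$ sweeps, which take at most $KM$ hops.*

*(a) With update (2) and $\gamma\le\min\{1/\bar L,\,1/(n\mu)\}$,*

$$\|x^K-x^*\|^2\le e^{-\gamma\mu nK}\|x^0-x^*\|^2+\frac{2\gamma^2n^2\bar L\sigma_*^2}{\mu}.$$

*(b) A token carrying three vectors can instead achieve*

$$\|x^K-x^*\|^2\le\frac{2L}{\mu}\,e^{-K\sqrt{\mu/L}}\,\|x^0-x^*\|^2.$$

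**Corollary 2.** *For $0<\delta\le\|x^0-x^*\|^2$ and a suitable $\gamma$, update (2) reaches squared error $\delta$ within*

$$O\!\left(M\Big(1+\frac{\bar L}{n\mu}+\frac{\sigma_*\sqrt{\bar L}}{\mu^{3/2}\sqrt\delta}\Big)\log\frac{2\|x^0-x^*\|^2}{\delta}\right)\ \text{hops}.$$

The bounds in [1] scale as $1/(\eta\delta)$, where the spectral gap $\eta$ of MH is of order $n^{-2}$ on a homogeneous ring. With jumps, they also contain an error term that does not vanish with the step size.

### C. Further Discussion

**Remark 1 (Optimality).** Scaman et al. [25] show that linear-span first-order methods need $\Omega(\operatorname{diam}(G)\sqrt{L/\mu}\log(1/\delta))$ communication rounds in the worst case, for large $L/\mu$ and small $\delta$. This holds even with a known graph and memory at the nodes. Theorem 2(b) matches it up to $n^\varepsilon$ and logarithmic factors on sparse networks of linear diameter.

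**Remark 2 (Exact weighted sampling).** During a sweep, keep the running sum of the announced $L_v$, and replace a stored identifier by $v$ with probability $L_v$ divided by that sum. The final identifier has exactly the distribution $L_v/\sum_uL_u$. The cost does not depend on how uneven the weights are.

**Remark 3 (Limitations).** The result is asymptotic. Our constants are far too large for deployment, so we report no simulations. The network must be static and have identifiers. For $m$ near $n^2$, Theorem 1 does not improve on the cover time of MH. On rapidly mixing networks, MH may reach moderate accuracy before one sweep ends.

## V. Proofs

The main task is to coarsen a graph onto a sparse random set of landmarks. Cutting random closed trails at the landmarks gives edges that are cheap to follow in both directions. These edges reliably connect landmarks that are a few steps apart. We therefore first add shortcuts that bring every vertex close to a landmark. A vertex whose shortcuts are expensive becomes a landmark with proportionally higher probability, which keeps the trails between landmarks cheap.

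We will use

$$(200h\ln\Gamma)^h\le\Gamma. \tag{3}$$

This holds at $\Gamma=h^{4h}$ because $800\ln h\le h^2$, and $\Gamma^{-1/h}\ln\Gamma$ decreases from there on. In particular, a factor $\Gamma$ absorbs every factor $O(h\log\Gamma)$ below.

### A. Intermediate Lemmas

An *overlay* is a finite set $W$ of *sites* with two permutations $\alpha,\beta$, such that the graph $H$ joining $y$ to $\alpha^{\pm1}(y)$ and $\beta^{\pm1}(y)$ is connected. Each site is hosted by a node and has a distinct name of at most $\Gamma^2$ bits. The token is *at* a site if it is at the host and holds the name. A *move* applies one of $\alpha^{\pm1},\beta^{\pm1}$, so every move can be undone.

Throughout this subsection $W$ is a fixed overlay with $|W|\ge\Gamma^{h+1}$. Distances $\operatorname{dist}$ and balls $B(y,r)$ refer to $H$.

A *hash function* is a uniformly random polynomial of degree less than $\Gamma^{h+31}$ over the field with $2^{\Gamma^{15}}$ elements, evaluated at names. A procedure that reads at most $\Gamma^{h+31}$ of its values, even adaptively, behaves exactly as if all values were independent and uniform.

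**Lemma 1 (Ball search).** *Let $2\le b\le|W|$, and let $\rho$ be the least radius with $|B(y,\rho)|\ge b$. A deterministic procedure starts and ends at $y$, makes $O(b\log b)$ moves, stores $O(b)$ names, and finds a set $U(y,b)$ of at most $b$ sites such that*

$$B(y,t)\subseteq U(y,b)\quad\text{for every integer }0\le t\le\rho/8.$$

*It also finds a route of at most $b$ moves to each site of this set.*

*Proof.* Fix $r\ge1$. The token keeps a list of *marked* sites. On marking a site, it inspects and records the neighbors of that site.

A *probe* from a marked site is a depth-first search through unmarked sites, which marks them and is cut off at depth $r$. After a probe, its starting site and the new sites of depth less than $r$ have no unmarked neighbors. If the probe reaches depth $r$, its closed route has length at least $2r$. In that case, cut the route into consecutive *pieces* of length between $r$ and $2r$, and store them.

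Mark $y$ and probe from it. Then repeat the following while possible. Choose an unused piece containing a site within distance $r$ of $y$ in the marked subgraph. Walk to the piece, probe from each of its sites, and return to $y$. Break ties by name.

Between iterations, every marked site with an unmarked neighbor lies on an unused piece. Induction along shortest paths shows that $B(y,r)$ is marked at termination. Every marked site lies in $B(y,4r)$.

Abort and return to $y$ if $b$ sites become marked. The probes make $O(b)$ moves and create at most $2b/r$ pieces. Each piece costs $O(r)$ further moves, so the run costs $O(b)$.

Run this procedure afresh for each power of two $r\le b$. Output the marked set for the largest $r$ that did not abort, or $\{y\}$ if there is none. If $1\le t\le\rho/8$, a power of two $r\in[t,2t)$ satisfies $4r<\rho\le b$. That run does not abort, so the output contains $B(y,t)$. ∎

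**Shortcuts.** Use one hash function to give each site a *height* $a(y)\in\{0,\dots,h\}$, with $\Pr[a(y)\ge j]=\Gamma^{-j}$ for $0\le j\le h$. Put

$$A_j=\{y:a(y)\ge j\},\qquad w(y)=\Gamma^{a(y)}.$$

We call $w(y)$ the *weight* of $y$. For $0\le j<h$, join distinct $y,z\in A_j$ whenever

$$z\in U(y,\Gamma^{j+2})\quad\text{and}\quad y\in U(z,\Gamma^{j+2}).$$

Let $H^+$ be the simple graph formed by these shortcuts and the edges of $H$.

**Lemma 2 (Shortcuts).** *With probability at least $1-2h|W|e^{-\Gamma/3}$:*

1. *$H^+$ has maximum degree at most $\Gamma^3$;*
2. *at any site $y$, the token can list its $H^+$-neighbors and travel to a chosen one within $\Gamma^5w(y)$ moves;*
3. *every site has $H^+$-distance at most $\Gamma-1$ from $A_h$.*

*Proof.* Put $\rho_0=0$. For $1\le j\le h$, let $\rho_j(y)$ be the least radius of a ball about $y$ with at least $\Gamma^{j+1}$ sites. Each $\rho_j$ is 1-Lipschitz on $H$. We require, for all $y$,

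$$B(y,\rho_j(y))\cap A_j\ne\emptyset\quad(j\le h),\qquad |U(y,\Gamma^{j+2})\cap A_j|\le2\Gamma^2\quad(j<h).$$

The first condition is trivial for $j=0$. Otherwise it fails with probability at most $(1-\Gamma^{-j})^{\Gamma^{j+1}}\le e^{-\Gamma}$. The second fails with probability at most $e^{-\Gamma^2/3}$ by Chernoff's bound. Each estimate uses at most $\Gamma^{h+1}$ sites, determined by $H$ alone. Assume all these conditions hold.

Degrees are at most $4+2h\Gamma^2\le\Gamma^3$. To list the neighbors of $y$, take each $j\le\min\{a(y),h-1\}$ and run Lemma 1 from $y$ and from its at most $2\Gamma^2$ candidates. This costs $O(h\log\Gamma)\,\Gamma^{a(y)+4}$ moves, including travel. This proves 1 and 2.

For 3, let $\lambda_j$ be the largest $H^+$-distance between sites $y,y'$ with $\operatorname{dist}(y,y')\le\rho_j(y)$. Thus $\lambda_0=0$.

Suppose $\operatorname{dist}(y,y')\le\rho_{j+1}(y)$, and advance along a shortest path from $y$ to $y'$. Let $z$ be the current site and $r=\operatorname{dist}(z,y')$. The Lipschitz property gives $\rho_{j+1}(z)\ge r$. If $r\le25$, finish along $H$. Otherwise let $z'$ lie $t=\lfloor r/26\rfloor$ steps further along the path. There are two cases.

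- If $t\le\rho_j(z)$ or $t\le\rho_j(z')$, then $z$ and $z'$ are within $H^+$-distance $\lambda_j$.
- Otherwise choose $u,u'\in A_j$ within distances $\rho_j(z)<t$ of $z$ and $\rho_j(z')<t$ of $z'$, respectively. Then $\operatorname{dist}(u,u')\le3t$, while $\rho_{j+1}(u),\rho_{j+1}(u')\ge r-2t\ge24t$. By Lemma 1, $u$ and $u'$ are equal or joined by a shortcut. So $z$ and $z'$ are within $H^+$-distance $2\lambda_j+1$.

Each advance removes at least a $1/52$ fraction of $r$, and initially $r\le\Gamma^{h+1}$. Hence

$$\lambda_{j+1}+1\le\big(52(h+1)\ln\Gamma+1\big)(2\lambda_j+1)+26\le200h\ln\Gamma\,(\lambda_j+1).$$

By (3), $\lambda_h\le\Gamma-1$. Since $B(y,\rho_h(y))$ meets $A_h$, assertion 3 follows. ∎

**Trails.** Put $T=\Gamma^{11}$ and $\Delta=\Gamma^{14}$. Replace each edge of $H^+$ by $T$ parallel arcs in each direction. Add loops until every site has in-degree and out-degree $\Delta$. Number the arcs at a site by neighbor name and copy index, with loops last.

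A *routing* assigns to each site a bijection from its in-arcs to its out-arcs. A matched pair of arcs is a *passage* through that site. A routing partitions the arcs into closed trails. A *stretch* is a sequence of distinct consecutive passages on a trail. Its weight is the sum of the weights of their sites, with multiplicity.

By Lemma 2, a stretch of weight $s$ can be followed in either direction within $\Gamma^5s$ moves. Retracing needs no stored route, because the bijections can be inverted. The token learns the name of the next site before traveling there.

A *hashed routing* obtains the bijection at each site by reducing a hash value modulo $\Delta!$. Each bijection is within total variation distance $2^{-\Gamma}$ of uniform. An *ideal routing* does the same with fully independent values, and is used only in the analysis.

**Landmarks.** Let $a'$ be an independent copy of the height function. For $0\le j\le h$, set

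$$C_j=\{y:a(y)+a'(y)\ge j\}.$$

The *landmarks* are the sites of $S=C_h$. Note that $C_0=W$ and $A_j\subseteq C_j$, and that $H^+$ does not depend on $a'$. Call a routing *short* if, for every $1\le j\le h$, every stretch avoiding $C_j$ has weight at most $\Gamma^{j+15}$.

**Lemma 3 (Landmarks).**

1. *With probability at least $1-h|W|e^{-\Gamma/3}$, we have $|C_j|\le\Gamma^{1-j}|W|$ for all $j$.*
2. *Fix heights satisfying Lemma 2 and any routing. The probability over $a'$ that the routing is not short is at most $h\Delta|W|e^{-\Gamma}$.*

*Proof.* We have $\Pr[y\in C_j]\le(j+1)\Gamma^{-j}$. Partition $W$ into blocks of size between $\Gamma^{h+1}$ and $2\Gamma^{h+1}$. Memberships within a block are independent. By Chernoff's bound, the density of $C_j$ in a block exceeds $2(j+1)\Gamma^{-j}$ with probability at most $e^{-\Gamma/3}$. A union bound gives 1.

For 2, fix $j$ and a starting passage. Follow its trail until the distinct sites met have total weight at least $\Gamma^{j+1}$, if that ever happens. There are at most $\Gamma^{j+1}$ such sites, and they do not depend on $a'$. Each belongs to $C_j$ independently with probability $\min\{1,w(y)\Gamma^{-j}\}$. So all of them miss $C_j$ with probability at most $e^{-\Gamma}$.

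Outside these $h\Delta|W|$ events, the distinct sites of any stretch avoiding $C_j$ weigh less than $\Gamma^{j+1}$. Each site occurs in a stretch at most $\Delta$ times, so the routing is short. ∎

**Lemma 4 (Crossing).** *Fix heights satisfying Lemma 2, and fix $a'$ such that an ideal routing is short with probability at least $7/8$. Let $X,Y$ be disjoint nonempty sets of sites with $S\subseteq X\cup Y$, at $H^+$-distance less than $2\Gamma$. With probability at least $1/2$, a hashed routing has a trail meeting both $X$ and $Y$.*

*Proof.* Let $z_0,\dots,z_s$ be a shortest $H^+$-path from $X$ to $Y$. Its interior $Z$ avoids $X\cup Y$. The case $s=1$ is immediate, so assume $Z\ne\emptyset$. A *segment* is the part of a trail between consecutive visits to $X\cup Y$. Call it *mixed* if it has one end in each set.

*Step 1: an ideal routing has a mixed segment through $Z$ with probability at least $3/4$.*

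Condition on the bijections outside $Z$. Cutting the trails at $Z\cup X\cup Y$ gives fragments that do not depend on the bijections in $Z$. Contract $X$ and $Y$ to vertices $\mathsf X$ and $\mathsf Y$. Form a directed multigraph $\mathcal D$ on $Z\cup\{\mathsf X,\mathsf Y\}$ with one arc for each fragment that has an end in $Z$.

The out-degree of $\mathsf X$ counts the segments through $Z$ that start in $X$. Its in-degree counts those that end in $X$. If the two differ, some such segment is mixed, whatever the bijections in $Z$.

Otherwise every vertex of $\mathcal D$ has equal in-degree and out-degree. The component containing the path has $A\le2\Delta|Z|\le4\Gamma\Delta$ arcs. Consider the random walk on this component that chooses a uniform out-arc at each step. Its mean return time to a vertex $z$ is $A/\deg^+(z)$.

Each vertex of the path has at least $T$ arcs to its successor. An excursion from $z$ begins with one of them with probability at least $T/\deg^+(z)$. By Wald's identity, the successor is reached in expected time at most $A/T$. The walk therefore goes from $\mathsf X$ to $\mathsf Y$ in expected time at most $sA/T\le8\Gamma^5$.

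Every vertex other than $\mathsf Y$ has out-degree at least $T$. So the walk reaches $\mathsf Y$ within $64\Gamma^5$ steps, without repeating an arc, with probability at least

$$1-\frac18-\frac{(64\Gamma^5)^2}{T}=\frac78-\frac{4096}{\Gamma}.$$

Now take independent uniform bijections at the sites of $Z$ and an auxiliary one at $\mathsf X$. Follow the resulting trail from a uniform out-arc of $\mathsf X$. At each step, any given unused out-arc is chosen with probability at least one over the out-degree. Thus every arc sequence without repetitions is at least as likely for the trail as for the walk.

If the trail reaches $\mathsf Y$, the part from its last preceding departure from $\mathsf X$ is a mixed segment. Replacing the uniform bijections in $Z$ by those of an ideal routing loses at most $2\Gamma2^{-\Gamma}$. This proves Step 1.

*Step 2: limited independence suffices.*

The interior of a segment avoids $S$. So, with probability at least $3/4-1/8$, an ideal routing has a mixed segment through $Z$ with at most $\Gamma^{h+15}$ interior passages. This event can be decided by following each of the at most $2\Gamma\Delta$ passages through $Z$ for $\Gamma^{h+15}$ steps in both directions. Doing so reads fewer than $\Gamma^{h+31}$ hash values. The event therefore has the same probability for a hashed routing. ∎

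A sweep of an overlay is defined as in Definition 1, with sites in place of nodes.

**Lemma 5 (Coarsening).** *With probability at least $1-|W|\Gamma^{17}(3/4)^\Gamma$, a collection of $\Gamma+2$ independent hash functions defines an overlay $W'$ with the following properties.*

1. *$|W'|\le\Gamma^{16-h}|W|$.*
2. *A move of $W'$ takes at most $\Gamma^{h+21}$ moves of $W$.*
3. *From any site of $W$, the token reaches a site of $W'$ within $\Gamma^{36}|W|$ moves.*
4. *A sweep of $W'$ becomes a sweep of $W$ after inserting closed excursions with at most $\Gamma^{53}|W|$ moves of $W$ in total.*

*These procedures use $\Gamma^{h+O(1)}$ bits in addition to the memory needed for moves of $W$.*

*Proof.* The hash functions provide $a$, $a'$ and $\Gamma$ independent routings.

*The good event.* We require Lemma 2 and Lemma 3(1). We also require that all $\Gamma$ routings are short, and that $a'$ satisfies the hypothesis of Lemma 4. By Lemma 3(2) and Markov's inequality, these last two requirements fail with probability at most $(\Gamma+8)h\Delta|W|e^{-\Gamma}$.

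Fix $a,a'$ as in Lemma 4 and reveal the routings one at a time. Merge landmarks into a common class whenever they share a trail. Suppose there are currently $c\ge2$ classes, and let $X$ be one of them. The graph $H^+$ is connected and every site is within distance $\Gamma-1$ of $S$. Hence $X$ and $S\setminus X$ are at distance less than $2\Gamma$.

By Lemma 4, the next routing merges each class with another with probability at least $1/2$. The expected number of classes drops by at least $c/4$, so the expectation of $c-1$ contracts by a factor $3/4$. After $\Gamma$ routings, only one class remains, except with probability $|W|(3/4)^\Gamma$.

Next apply Lemma 4 to $X=\{z\}$ and $Y=S$ for each $z\notin S$. Except with probability $|W|2^{-\Gamma}$, every site shares a trail with a landmark in some routing. All these failure probabilities sum to less than the stated bound. Assume that none of the failures occurs.

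*The new overlay.* Over all routings, each site has $\Gamma\Delta=\Gamma^{15}$ passages. Order them by routing and in-arc number. Let $W'$ be the set of passages through landmarks. Such a passage has the host of its landmark, and its name is the landmark's name followed by its index.

Let $\alpha'$ cycle through the passages of each landmark. Let $\beta'$ send a passage to the next passage through a landmark on the same trail. Both maps are permutations. The overlay is connected because the landmarks form one class.

Assertion 1 follows from $|S|\le\Gamma^{1-h}|W|$. The moves $\alpha'^{\pm1}$ change only an index. Since the routings are short, the moves $\beta'^{\pm1}$ cost at most $\Gamma^5(\Gamma^{h+15}+2\Gamma^h)\le\Gamma^{h+21}$ moves of $W$. This proves 2.

For 3, follow each passage through the current site until its trail closes or reaches a landmark. Some passage succeeds. The cost is at most $\Gamma^{15}\Gamma^{h+21}\le\Gamma^{36}|W|$.

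*Announcing every site once.* Keeping only the first passage of each landmark turns a sweep of $W'$ into a listing of $C_h$ without repetition. For $j=h-1,\dots,0$, we turn a listing of $C_{j+1}$ into a listing of $C_j$.

Call a passage through a site outside $C_{j+1}$ *live* if its trail meets $C_{j+1}$. Every such site has a live passage, because $S\subseteq C_{j+1}$. To test a passage, follow it until the trail closes or the next site belongs to $C_{j+1}$, and then retrace.

When $y\in C_{j+1}$ is listed, list it for $C_j$ as well. Then, for each passage through $y$, follow the trail forward until just before its next visit to $C_{j+1}$, and retrace to $y$. Over the whole listing, these forward traversals meet every live passage exactly once.

When such a forward traversal meets a passage through $z\in C_j\setminus C_{j+1}$, test all earlier passages through $z$. List $z$ if none of them is live. Thus $z$ is listed exactly once, at its first live passage.

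There are at most $2\Gamma^{30}|C_j|$ traversals and tests. Each covers a stretch avoiding $C_{j+1}$ twice, at a cost of at most $2\Gamma^{j+21}$ moves. Departures from listed sites add at most $\Gamma^{20}\sum_yw(y)$ moves, where

$$\sum_yw(y)\le\sum_{i=0}^h\Gamma^i|C_i|\le(h+1)\Gamma|W|.$$

Stage $j$ therefore costs at most $5\Gamma^{52}|W|$ moves. Summing over the $h$ stages proves 4.

*Memory.* Each stage suspends the preceding one while it makes its excursions, and keeps only $O(1)$ names and counters. The hash coefficients, ball searches and neighbor routes occupy $\Gamma^{h+O(1)}$ bits. ∎

### B. Proof of Theorem 1

Let $W_0$ consist of the $2m$ pairs $(v,p)$, where $p$ is a port of $v$. The permutation $\alpha$ advances $p$ cyclically. The permutation $\beta$ crosses the link and records the entry port. This is an overlay, and each move costs at most one hop.

While $|W_i|\ge\Gamma^{h+1}$, apply Lemma 5 with independent hash functions to obtain $W_{i+1}$. Let $W_I$ be the last overlay. If every application succeeds, then

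$$|W_i|\le2m\,\Gamma^{-(h-16)i},\qquad \Gamma^{(h-16)I}\le2m,$$

and a move of $W_i$ costs at most $\Gamma^{(h+21)i}$ hops.

In particular $I<\Gamma$, so the seed needs hash functions for only $\Gamma$ overlays. Names grow by $15\log_2\Gamma$ bits per overlay and stay shorter than $\Gamma^2$ bits. Since $2m\le N^2$, the total failure probability is at most $N^2\Gamma^{18}(3/4)^\Gamma\le1/N$. The good event does not involve the starting node.

In $W_i$, a depth-first search stopped after $\Gamma^{h+1}$ sites determines whether $i=I$, using $O(|W_i|)$ moves. If $i<I$, the token ascends by Lemma 5(3). It sweeps $W_I$ by depth-first search, and repeated use of Lemma 5(4) turns this into a sweep of $W_0$. Announcing $v$ when $(v,0)$ is listed gives a sweep of $G$.

At most $2\Gamma^{53}|W_i|$ moves of $W_i$ are made outside moves of higher overlays. The number of hops is therefore at most

$$\sum_{i=0}^I2\Gamma^{53}\cdot2m\,\Gamma^{37i}\le4\Gamma^{53}(2m)^{1+37/(h-16)}\le\Gamma^{54}m^{1+45/h}.$$

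The same sum bounds the total number of moves in any one overlay. Each move needs $\Gamma^{O(h)}$ bit operations apart from its submoves. At any time, each overlay has at most one move and $h$ listing stages in progress. Memory thus adds over the overlays, giving $\Gamma^{h+O(1)}$ bits. On a bad seed, the token halts if it would exceed this memory. ∎

### C. Proof of Theorem 2

For (a) we use the auxiliary sequence of Mishchenko, Khaled and Richtárik [26], also used in [1], [5]. Write $F=f_v/q_v$ for the function in the current update. Start from $\tilde x=x^*$, and accompany each update by $\tilde x^+=\tilde x-\gamma\nabla F(x^*)$.

Every node is announced exactly once and $\sum_v\nabla f_v(x^*)=0$. Hence $\tilde x$ returns to $x^*$ after each sweep. At all times,

$$\|\tilde x-x^*\|\le\gamma\sum_v\|\nabla f_v(x^*)\|\le\gamma n\sigma_*.$$

Let $D(y,z)=F(y)-F(z)-\langle\nabla F(z),y-z\rangle$. Expanding the square gives

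$$\begin{aligned}\|x^+-\tilde x^+\|^2={}&\|x-\tilde x\|^2+\gamma^2\|\nabla F(x)-\nabla F(x^*)\|^2\\&-2\gamma\big[D(\tilde x,x)+D(x,x^*)-D(\tilde x,x^*)\big].\end{aligned}$$

The function $F$ is $(\mu/q_v)$-strongly convex and $(L_v/q_v)$-smooth, with $L_v/q_v\le\bar L\le1/\gamma$. In particular, the squared gradient term is at most $2\gamma D(x,x^*)$. Therefore

$$\|x^+-\tilde x^+\|^2\le\Big(1-\frac{\gamma\mu}{q_v}\Big)\|x-\tilde x\|^2+\frac{\gamma L_v}{q_v}\,\gamma^2n^2\sigma_*^2.$$

Composing the updates of one sweep yields

$$\|x^{K+1}-x^*\|^2\le e^{-\gamma\mu n}\|x^K-x^*\|^2+\gamma^3n^3\bar L\sigma_*^2.$$

Sum the geometric series, using $1-e^{-\gamma\mu n}\ge\gamma\mu n/2$. This proves (a).

For (b), one sweep accumulates the exact gradient of $f$ at a point carried by the token. With two iterates and this accumulator, the token runs Nesterov's constant-momentum method [27, Sec. 2.2], which satisfies

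$$f(x^K)-f(x^*)\le\frac{L+\mu}{2}\Big(1-\sqrt{\mu/L}\Big)^K\|x^0-x^*\|^2.$$

Strong convexity gives the stated bound. ∎

### D. Proofs of Corollaries 1 and 2

For Corollary 1, simulate SRJ with $N=n$ in the component of the first vertex. Entry ports are found from cross pointers or by binary search. Stop if the time bound of Theorem 1 is exceeded, and answer "connected" exactly when the second vertex has been visited. This answer is never given wrongly, and is missed with probability at most $1/n$. Take $h=\max\{100,\lceil45/\varepsilon\rceil\}$ for the first claim and $h=\max\{100,\lceil\log^{1/3}n\rceil\}$ for the second.

For Corollary 2, choose

$$\gamma=\min\left\{\frac1{\bar L},\ \frac1{n\mu},\ \frac{1}{2n\sigma_*}\sqrt{\frac{\delta\mu}{\bar L}}\right\},\qquad K=\left\lceil\frac1{\gamma\mu n}\ln\frac{2\|x^0-x^*\|^2}{\delta}\right\rceil,$$

omitting the third entry if $\sigma_*=0$. Each term in Theorem 2(a) is then at most $\delta/2$. ∎
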